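\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{mid}

\begin{document}
\title{Compliance Bonds for Strategic Agents with Regular Costs: Polylogarithmic Regret for Every Constant Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how to price a refundable token bond for an agent who knows the pricing rule and plans optimally against it. Her costs of compliance are private, bounded and i.i.d., with a bounded density that stays away from zero near the target quantile. We give a feedback rule that knows the horizon $T$ and the ledger delay $m$, but neither the cost distribution nor the discount factor. Its expected misallocation of effort and its expected distance from the compliance quota are both $O((m+\log^7T)\log^3T)$, uniformly over all constant discount factors in $[0,1]$. If the discount factor may vary with time, every deterministic rule has worst-case misallocation $\Omega(T^{1/5})$. Clipped integral control with small non-increasing gains has worst-case misallocation $\Omega(T^{1/4})$ even for constant discount factors.
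\end{abstract}

\begin{IEEEkeywords}
Social Contracts, Feedback Pricing, Strategic Agents, Mechanism Design, Distributed Ledger Technologies.
\end{IEEEkeywords}

\section{Introductory remarks}

The aim of this paper is to find out how well a personalised deposit can regulate an agent who understands how that deposit is computed. Ferraro, King and Shorten \cite{FKS} proposed to enforce social contracts with a bond of digital tokens, which an agent forfeits if she breaks the contract. Ferraro, Zhao, King and Shorten \cite{FZKS} asked how large the bond should be, and used integral feedback to find a separate value for each agent. Their convergence theorem treats an agent as a coin whose bias is set by the current bond, and they leave game-theoretic behaviour for future work. Such behaviour is hard to ignore, since a smart contract can be read by the people whom it prices.

To see the difficulty, consider the battery-lending scheme of \cite{FZKS}, and suppose that each resident should return her battery on time on $85\%$ of days. Punctuality is easy on some days and costly on others, and only she knows which. Ideally she is late on her worst $15\%$ of days. A correctly chosen fixed bond achieves this, but the operator must learn its value from her conduct. A patient resident may then be punctual at great cost for a while, drive her bond down, and be careless afterwards. A quota on late days restrains her, but an impatient resident spends a quota at once. The operator does not know which kind of resident it faces.

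Learning from forward-looking agents has been studied extensively. For revenue, Amin, Rostamizadeh and Syed \cite{ARS} showed that regret must grow with the buyer's effective horizon, which is $1/(1-\delta)$ for discount factor $\delta$. Haghtalab, Lykouris, Nietert and Wei \cite{HLNW} treat general Stackelberg games by delaying the learner's reactions. They allow unknown $\delta$ in some settings, but their bounds also grow with $1/(1-\delta)$. Closest to our problem, Dai, Golrezaei and Jaillet \cite{DGJ} obtain welfare regret $\widetilde O(\sqrt T)$ under long-term constraints, with unknown distributions and a fixed $\delta<1$. A second line of work relies on patience. It includes review strategies \cite{Radner,RY}, linked decisions \cite{JS}, discounted quotas \cite{Frankel} and rates of convergence for allocation without money \cite{BJ}. Those mechanisms are built from the distribution, the discount factor, or both. Without incentive constraints, logarithmic regret is classical for quota problems with continuous distributions \cite{Lueker}.

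We show that polylogarithmic regret survives when both the distribution and the discount factor are private, with a bound that does not depend on $\delta$. For risk-neutral agents with regular i.i.d.\ costs, as defined in Section \ref{sec:frame}, the contributions are: (i) a deposit-only rule with this guarantee for every constant $\delta\in[0,1]$; (ii) a lower bound of order $T^{1/5}$ for all deterministic rules when the discount factor may vary with time; and (iii) a lower bound of order $T^{1/4}$ for clipped integral control with small non-increasing gains. We know of no earlier polylogarithmic bound of this kind. Our setting is narrower than that of \cite{DGJ}: each agent has her own single constraint, the density is bounded below near the target, and the quota is met up to a polylogarithmic expected error rather than surely.

\subsection{Paper structure}
Section II fixes the architecture and Section III motivates the design. Section IV defines the model and the rule. Section V states the three theorems and gives the main arguments, and Section VI concludes. Two proofs are deferred to the Appendix.

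\section{Control Architecture}

We keep the three components of \cite{FZKS}.
\begin{itemize}
\item The ledger records whether each agent complied in each round, and makes this available $m$ rounds late. Identities are persistent.
\item Each agent stakes a bond in each round. She recovers all of it if she complies and loses it otherwise. There are no other payments or messages, and staking itself is free.
\item The controller computes each bond by a public deterministic rule.
\end{itemize}

\emph{Remark: }We use no global signal. An agent's bond depends only on her own history, so her guarantee holds whatever the rest of the ensemble does. It therefore suffices to study one agent.

\section{Policy choices for forward-looking agents}

This section is informal and is not used in the proofs. Three policies are relevant.
\begin{itemize}
\item {\bf Delayed prices:} If an action affects the bond only after the agent has ceased to care, she responds to the current bond alone, and the correct bond can be learned \cite{ARS,HLNW}. This fails for a patient agent.
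\item {\bf Quotas:} The agent is sanctioned unless her total compliance over a period is near the target \cite{Radner,JS}. If the bond is wrong and she discounts at all, she gains by moving her violations to one end of the period.
\item {\bf Smooth quotas:} The controller checks the total and also the first $\log T$ polynomial moments in time of the compliance sequence. This is an analogue of Neyman's smooth test \cite{Neyman}. Over a period shorter than the agent's horizon, her discount weights are almost a polynomial, whatever $\delta$ may be. The tested statistics then capture almost all that she can gain by shifting violations in time.
\end{itemize}

Our rule runs the first and third policies together. It does not stop a patient agent from manipulating her bond, and it need not learn the correct bond from her. It ensures that she can reach any permitted value of the tested statistics with little wasted effort, so that she has no reason to waste more.

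\section{Mathematical Framework}\label{sec:frame}

\subsection{Agents and objectives}
Fix a target $Q^*\in(0,1)$, a horizon $T$ and a delay $m\ge0$. Let $M(k)=1$ if the agent complies in round $k$, and $M(k)=0$ otherwise. A \emph{rule} computes the bond $b(k)\in[0,1]$ deterministically from $M(1),\dots,M(k-m-1)$. The agent sees $b(k)$ and a private cost $\theta(k)$, chooses $M(k)$, and bears the cost
\[
c(k)=\theta(k)M(k)+b(k)(1-M(k)).
\]
The $\theta(k)$ are i.i.d.\ in $[-1,1]$ with distribution function $F$. For $\kappa\in(0,1)$, we call $F$ \emph{$\kappa$-regular} if it has a density bounded by $1/\kappa$, and there is $\theta^*\ge\kappa$ such that $F(\theta^*)=Q^*$ and the density is at least $\kappa$ on $[\theta^*-\kappa,\theta^*+\kappa]$.

The agent knows $F$, the rule and her discount factors $\delta_k\in[0,1]$. After each history $H$ of actions she takes the minimising action in
\begin{equation}\label{bellman}
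V_k(H)=\E\min\{\theta(k)+\delta_kV_{k+1}(H,1),\ b(k)+\delta_kV_{k+1}(H,0)\},\qquad V_{T+1}=0.
\end{equation}
Ties have probability zero. We say that she \emph{uses threshold $x$} in round $k$ if $M(k)=\one\{\theta(k)\le x\}$.

A \emph{linear agent} has costs uniform on $[\theta^*-Q^*,\theta^*+1-Q^*]$ for some $\theta^*\in[Q^*/2,3Q^*/4]$. Her distribution is regular with $\kappa=\min\{Q^*/2,1-Q^*\}$. If $\delta_k\equiv0$ she complies with probability $\med\{0,1,q+b(k)\}$, where $q=Q^*-\theta^*$ and $\med$ is the median. This is the response assumed in \cite{FZKS}.

The cheapest way to comply with probability $Q^*$ is to use threshold $\theta^*$. The loss relative to a threshold $x$ is
\[
\ell_x(k)=(\theta(k)-x)M(k)-\min\{\theta(k)-x,0\}.
\]
It equals $|\theta(k)-x|$ if the action disagrees with that threshold, and zero otherwise. We define the \emph{misallocation} and the \emph{quota error} by
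\[
R_T=\E\sum_{k=1}^T\ell_{\theta^*}(k),\qquad D_T=\E\Big|\sum_{k=1}^TM(k)-Q^*T\Big|.
\]
Together they control the usual welfare regret. Let $\mathrm{OPT}$ be the least total cost of complying in at least $Q^*T$ rounds, chosen with hindsight. Then $\mathrm{OPT}\ge\sum_k\min\{\theta(k)-\theta^*,0\}+\theta^*Q^*T$, and so
\begin{equation}\label{welfare}
\E\sum_{k=1}^T\theta(k)M(k)-\E\,\mathrm{OPT}\le R_T+D_T.
\end{equation}

\subsection{Sessions}
Put $L=\lceil\log_2T\rceil$. A \emph{session} consists of $n$ consecutive rounds, with a nominal bond $b$ and a target $Q$. It is cut into \emph{reviews}: while the number $r$ of unassigned rounds is at least $L^7$, the next $\lfloor r/L\rfloor$ rounds form a review. There are at most $2L^2$ reviews, each of length at least $L^6$, followed by a tail of fewer than $L^7$ rounds. The session is \emph{long} if $n\ge L^7$. Otherwise it is \emph{short} and has no reviews.

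In a review of length $\nu$, let $z\in\mathbb R^\nu$ have entries $z_k=M(k)-Q$. Let $\mathcal P\subset\mathbb R^\nu$ be the space of polynomials in $k$ of degree less than $L$. Write $\Pi$ for the orthogonal projection onto $\mathcal P$, and $\Pi_0$ for that onto the vectors of $\mathcal P$ with zero sum. The \emph{score} of the review is $h=\lfloor L^{-4}\sum_kz_k\rfloor$, and the review \emph{passes} if
\begin{equation}\label{test}
|h|\le\sqrt\nu/L^3\qquad\text{and}\qquad\|\Pi_0z\|\le L.
\end{equation}
Since $\sqrt\nu/L^3\ge1$, the condition $\|\Pi z\|\le L/2$ is sufficient for passing.

The bond equals $b$ until $m$ rounds after the end of the first failed review. The remaining rounds of the session are \emph{sanctioned} and have bond $1$. A session has two outputs.
\begin{itemize}
\item Its \emph{record} is the list of scores, with those of the first failed review and all later reviews replaced by $0$.
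\item Its \emph{vote} lies in $\{0,1\}$. A long session votes $1$ exactly when the first entry of its record is negative. A short session votes $1$ exactly when its sum of $M(k)-Q$ is negative.
\end{itemize}

\subsection{The schedule}
Write $\lfloor T/(20L^2)\rfloor=N_1+\dots+N_G$, where $N_1=N_G=1$, consecutive ratios lie in $\{1/2,1,2\}$, and $G\le3L$. To do this, take the longest sequence $1,2,\dots,2^J,\dots,2,1$ that fits. The remainder is less than $3\cdot2^J$, and is absorbed by repeating terms according to its binary expansion, with at most two extra copies of $2^J$.

Time is divided into stages $g=1,\dots,G$, followed by fewer than $20L^2$ leftover rounds. (If $T<20L^2$, all rounds are leftover.) Stage $g$ has frames $s=0,\dots,2L-1$, and each frame has $10L$ slots of $N_g$ rounds. Call $g$ \emph{active} if $N_g\ge m+L^7$; the index $0$ is inactive. Set
\[
\varepsilon_s=(3/4)^s,\qquad n_s=\lceil L^{5/2}\varepsilon_s^{-2}\rceil,\qquad s_g=\min\{s:n_s>N_g\}\le2L.
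\]
If $g$ is active and $s<s_g$, the first $n_s$ rounds of frame $s$ form a session called \emph{probe $s$}. What remains of each slot is a \emph{working session}.

\emph{Generation $g$} consists of the probes of stage $g$ and the working sessions of stage $g+1$. Let $T_g$ be its number of rounds. An active generation has at most $22L^2$ sessions, each of length at most $2N_g$, and
\begin{equation}\label{size}
9L^2N_g\le T_g\le42L^2N_g.
\end{equation}
Leftover rounds and rounds of inactive generations are \emph{idle} and have bond $0$.

\subsection{The feedback law}
For active $g$, let $d_g$ be $L^4$ times the sum of all entries in the records of generation $g$. For inactive $g$, let $d_g=0$. Every session of an active generation $g$ has target
\begin{equation}\label{target}
Q_g=Q^*-d_{g-3}/T_g.
\end{equation}
This carries earlier quota errors forward, as in re-solving methods \cite{JK}. Each active generation also searches afresh for a bond. Starting from $x_0=0$, probe $s$ has nominal bond $x_s+\varepsilon_s/2$, and
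\begin{equation}\label{search}
x_{s+1}=x_s+\tfrac14\varepsilon_s\cdot(\text{vote of probe }s).
\end{equation}
The working sessions of the generation have nominal bond $x_{s_g}$. Since $x_s+\varepsilon_s$ is non-increasing, all bonds lie in $[0,1]$.

\emph{Remark: }The outputs of a session of generation $g$ affect no bond in the next $9LN_g$ rounds. Indeed, a probe is followed by at least $10L-1$ slots of generation $g-1$, and all of stage $g+2$ passes before $d_g$ is used. As $N_g\ge m$, the rule respects the ledger delay.

\section{Theoretical Analysis}

Our main result is a bound that holds at every level of patience.

\begin{thm}\label{thm:main}
For each $\kappa$ there is a constant $C$ with the following property. For all $T\ge2$ and $m\ge0$, every $\kappa$-regular $F$, and every constant discount factor $\delta_k\equiv\delta\in[0,1]$, the rule of Section \ref{sec:frame} satisfies
\[
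R_T+D_T\le C\,(m+\log^7T)\log^3T.
\]
The rule depends only on $T$, $m$ and $Q^*$.
\end{thm}

The next two results show that constant discounting cannot be dropped, and that plain integral action is not enough.

\begin{thm}\label{thm:vary}
For each $Q^*$ there are $c,T_0>0$ such that, for $T\ge T_0$ and every deterministic rule, even with $m=0$, some linear agent with discount factors satisfying $\prod_k\delta_k\ge1/4$ has $R_T\ge c\,T^{1/5}$.
\end{thm}

\begin{thm}\label{thm:int}
For each $Q^*$ there are $c,\bar\beta,T_0>0$ with the following property. Let $T\ge T_0$, $b(1)\in[0,1]$ and $\bar\beta\ge\beta_1\ge\beta_2\ge\dots\ge0$. Under the law
\[
b(k+1)=\med\{0,\ 1,\ b(k)+\beta_k(Q^*-M(k))\},
\]
some linear agent with a constant discount factor has $R_T\ge c\,T^{1/4}$.
\end{thm}

\emph{Remark: }By (\ref{welfare}), Theorem \ref{thm:main} also bounds regret against the hindsight optimum. A term linear in $m$ is unavoidable for $m\le T$, because the first $m$ bonds cannot suit both of the myopic linear agents with $\theta^*=Q^*/2$ and $\theta^*=3Q^*/4$.

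\emph{Remark: }The law in Theorem \ref{thm:int} is the personal loop of \cite{FZKS} without window or delay, with clipping and a gain schedule added.

\subsection{Proof of Theorem \ref{thm:main}}
We first analyse one session, in the two cases where the agent takes the bond as given and where she is patient. We then show that one of these cases covers each generation.

Constants $c,C$ are positive and depend only on $\kappa$. Since $R_T+D_T\le3T$, we may assume that $T$ is large in terms of $\kappa$. Call $Q$ \emph{admissible} if $|Q-Q^*|\le\kappa^2/2$. Then $F(t)=Q$ for a unique $t\in[0,1]$, we have $|t-\theta^*|\le|Q-Q^*|/\kappa$, and the density is at least $\kappa$ within $\kappa/2$ of $t$. In particular,
\begin{equation}\label{slope}
\tfrac12\kappa^2|b-t|\le|F(b)-Q|\le|b-t|/\kappa\qquad(0\le b\le1).
\end{equation}

In the following lemmas we fix a session with admissible target, number its rounds $1,\dots,n$, and condition on the past. Let $W$ be the value (\ref{bellman}) just after the session, as a function of the actions taken in it. Let $\rho$ be the number of rounds from the start of the first failed review to the end of the session, with $\rho=0$ if no review fails.

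\begin{lemma}\label{lem:myopic}
Suppose that threshold $b$ is used throughout the session and $n(b-t)^2\le2L^{5/2}$. With probability at least $1-T^{-6}$, no review fails and, if also $n(b-t)^2\ge L^{5/2}/16$, the vote is $\one\{b<t\}$.
\end{lemma}
\begin{IEEEproof}
In a review, $z_k=F(b)-Q+\xi_k$, where the $\xi_k$ are independent centred Bernoulli variables. Since $\nu\le n/L$, (\ref{slope}) gives $\|\Pi z\|\le CL^{3/4}+\|\Pi\xi\|$. The unit sphere of $\mathcal P$ has a $1/2$-net of at most $5^L$ points. Hoeffding's inequality on this net gives $\P(\|\Pi\xi\|>L/4)\le5^Le^{-L^2/32}$, and we sum over reviews. If none fails, the vote is decided by the sign of a sum of at least $n/(2L)$ of the $z_k$. By (\ref{slope}) and Hoeffding's inequality, that sign is wrong with probability at most $e^{-cL^{3/2}}$.
\end{IEEEproof}

\begin{lemma}\label{lem:sincere}
Suppose that using threshold $b$ throughout the session would give $\P(\rho>0)\le T^{-5}$ and $\E[W-\min W]\le T^{-5}$. Then, for any $\delta$, all of the agent's actions in the session agree with threshold $b$ with probability at least $1-C/T$.
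\end{lemma}
\begin{IEEEproof}
Let $Y=n\one\{\rho>0\}+W-\min W$, evaluated along the path of threshold $b$ with the same costs. Then $Y\ge0$ and $\E Y\le2T^{-4}$. Let $B_k$ be the event that the agent has followed this path before round $k$, and put
\[
S_k=\sum_{i=k}^n\delta^{i-k}\min\{\theta(i),b\}+\delta^{n-k+1}\min W.
\]
No bond in the session is below $b$, so her cost from round $k$ onwards is at least $S_k+\ell_b(k)$. On $B_k$, keeping threshold $b$ costs at most $S_k+Y$. Optimality at round $k$ therefore gives $\E[\ell_b(k)\one_{B_k}]\le2T^{-4}$. Her first disagreement occurs in round $k$ with probability at most
\[
\P(|\theta(k)-b|\le T^{-2})+T^2\cdot2T^{-4}\le CT^{-2}.
\]
Summing over $k$ proves the lemma.
\end{IEEEproof}

The next lemma says that the agent can choose the tested statistics almost exactly, at small loss. It is proved in the Appendix.

\begin{lemma}\label{lem:steer}
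There is $C_1=C_1(\kappa)$ such that, for every review and every $y\in\mathcal P$ with $\|y\|\le3L$, some strategy in that review achieves
\[
\E\sum_k\ell_t(k)\le CL^2,\qquad \P\big(\|\Pi z-y\|>C_1L^3/\sqrt\nu\big)\le e^{-L^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:patient}
Suppose that the session is long, $(1-\delta)n\le1$ and $b\le t+1/L$. Let $W$ be any function of the record with $\max W-\min W\le T$. Then the agent's optimal behaviour satisfies
\begin{equation}\label{session}
\E\Big[\sum_{k=1}^n\ell_t(k)+\rho\Big]\le C(m+L^7).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $w_k=\delta^{k-1}\in[1/e,1]$. The agent minimises the mean of $X=\sum_kw_kc(k)+\delta^nW$. Let
\[
a=t-b,\qquad\bar c=\E\min\{\theta-t,0\}+tQ+b(1-Q).
\]
In an unsanctioned round,
\begin{equation}\label{split}
c(k)=\bar c+\ell_t(k)+az_k+\zeta_k,
\end{equation}
where $\zeta_k=\min\{\theta(k)-t,0\}-\E\min\{\theta-t,0\}$ is centred and independent of the past. In a sanctioned round $c(k)\ge\theta(k)$, and
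\begin{equation}\label{bite}
\E\theta-\bar c=\E(\theta-t)^++a(1-Q)\ge\kappa^3/8-1/L\ge\kappa^3/16.
\end{equation}
Whether a round is sanctioned is determined by earlier rounds.

Let $w^i,z^i$ be the restrictions of $w,z$ to review $i$, of length $\nu_i$, and let $\bar w_i$ be the average of $w^i$. Expand $\delta^{k-1}=\sum_j\binom{k-1}{j}(\delta-1)^j$. The terms with $j<L$ form a polynomial in $k$ of degree less than $L$. The others total at most $2/L!$ in modulus, because $(1-\delta)n\le1$. Hence $|\langle w^i-\Pi w^i,z^i\rangle|\le2T/L!\le1$. With $v_i=a\Pi_0w^i$ and $h_i$ the score, this gives
\begin{equation}\label{approx}
\big|a\langle w^i,z^i\rangle-a\bar w_iL^4h_i-\langle v_i,\Pi_0z^i\rangle\big|\le L^4+1.
\end{equation}
Define
\[
\Gamma=\bar c\sum_kw_k-L\sum_i\|v_i\|+\min_h\Big\{\delta^nW(h)+aL^4\sum_i\bar w_ih_i\Big\},
\]
where $h$ ranges over integer vectors with $|h_i|\le\sqrt{\nu_i}/L^3$.

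We first bound the cost of an arbitrary strategy from below. Reviews before the first failure satisfy (\ref{approx}) with $\langle v_i,\Pi_0z^i\rangle\ge-L\|v_i\|$. Every other review has recorded score $0$, so its term $a\bar w_iL^4h_i-L\|v_i\|$ is non-positive when evaluated at the record. Let $\rho'$ be the number of sanctioned rounds, so that $0\le\rho-\rho'\le\rho/L+m$. At most $L^7+\rho-\rho'$ unsanctioned rounds lie outside the reviews before the first failure, and each has $aw_kz_k\ge-1$. By (\ref{split}) and (\ref{bite}),
\[
\E X\ge\Gamma+\frac1e\,\E\!\!\sum_{k\text{ unsanctioned}}\!\!\ell_t(k)+\frac{\kappa^3}{16e}\E\rho'-\E(\rho-\rho')-CL^7.
\]
Since $\ell_t\le2$ and $L$ is large, it follows that
\begin{equation}\label{lower}
\E X\ge\Gamma+c\,\E\Big[\sum_k\ell_t(k)+\rho\Big]-C(m+L^7).
\end{equation}

We next construct a strategy whose cost is close to $\Gamma$. Let $h$ attain the minimum, and put $\eta_i=C_1L^3/\sqrt{\nu_i}\le C_1$. In review $i$ apply Lemma \ref{lem:steer} with
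\[
y=\frac{(h_i+\frac12)L^4}{\nu_i}\,(1,\dots,1)-(L-\eta_i)\frac{v_i}{\|v_i\|},
\]
omitting the last term if $v_i=0$. Note that $\|y\|\le3L$. In the tail use threshold $t$. With probability at least $1-2L^2e^{-L^2}$, we have $\|\Pi z^i-y\|\le\eta_i$ in every review.

On this event the sum of $z^i$ is within $C_1L^3<L^4/2$ of $(h_i+\frac12)L^4$, so the score is exactly $h_i$. Also $\|\Pi_0z^i\|\le L$, so all reviews pass and the record is $h$. As $\|v_i\|\le\sqrt{\nu_i}$,
\[
\langle v_i,\Pi_0z^i\rangle\le-L\|v_i\|+2C_1L^3.
\]
Off this event, $a\sum_kw_kz_k+\delta^nW$ is larger by at most $3T$, and sanctions add at most $T$. The expected total loss is at most $CL^4$. Thus (\ref{split}) and (\ref{approx}) give $\E X\le\Gamma+CL^7$. The optimal strategy costs no more, and (\ref{lower}) yields (\ref{session}).
\end{IEEEproof}

We now assemble the sessions. An active generation has at most $44L^4$ reviews. By (\ref{test}) and the Cauchy--Schwarz inequality, $|d_g|\le7L^3\sqrt{T_g}$. Since $N_{g-3}\le8N_g$, (\ref{size}) and (\ref{target}) give, on every path,
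\begin{equation}\label{shift}
T_g(Q_g-Q^*)^2\le CL^6.
\end{equation}
As $T_g\ge L^9$, all targets are admissible.

Fix an active $g$ and condition on the history before stage $g$. This fixes $Q_g$ and its quantile $t$. Consider one session of this generation. Comparing two of its outcomes under identical later actions gives three facts.
\begin{enumerate}
\item[(a)] If the session is long, $W$ is a function of its record.
\item[(b)] Later bonds agree for $9LN_g$ rounds and differ by at most $1$ afterwards. Hence $\max W-\min W\le T\delta^{9LN_g}$.
\item[(c)] For a short probe, $W$ depends only on the vote and is minimised by vote $0$. Indeed, the vote changes no schedule, target or test. It only raises later nominal bonds of the same generation.
\end{enumerate}
We claim that (\ref{session}) holds for every session of the generation.

\emph{Case 1: $2N_g(1-\delta)>1$.} By (b), $\max W-\min W\le Te^{-9L/2}\le T^{-5}$. Suppose that $x_s\le t\le x_s+\varepsilon_s$, which is true for $s=0$. Probe $s$ then has $|b-t|\le\varepsilon_s/2$, so Lemmas \ref{lem:myopic} and \ref{lem:sincere} apply. If $|b-t|\le\varepsilon_s/4$, either vote preserves the inclusion at step $s+1$. Otherwise the vote $\one\{b<t\}$ preserves it, and this vote occurs with probability at least $1-C/T$.

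Thus the inclusion holds for all $s\le s_g$ outside an event of probability $CL/T$. Since $\varepsilon_{s_g}^2\le L^{5/2}/N_g$, every session that starts with the inclusion intact has $n(b-t)^2\le2L^{5/2}$. By the same two lemmas, in such a session the agent uses threshold $b$ and $\rho=0$, with probability at least $1-C/T$. Threshold $b$ has expected loss at most $(b-t)^2/\kappa$ per round. As $\sum_k\ell_t(k)+\rho\le3T$ always, the left side of (\ref{session}) is at most $CL^{5/2}$.

\emph{Case 2: $2N_g(1-\delta)\le1$.} Let $\bar s\le s_g$ be the first index with $n_{\bar s}\ge L^7$. Then $\varepsilon_{\bar s}\le1/L$. Suppose that $s<\bar s$ and $x_s\le t$. If $t\ge x_s+\varepsilon_s/4$, then $x_{s+1}\le t$ whatever the vote. Otherwise $\varepsilon_s/4<b-t\le\varepsilon_s/2$. By Lemma \ref{lem:myopic}, threshold $b$ would produce vote $0$ with probability at least $1-T^{-6}$. By (b) and (c), Lemma \ref{lem:sincere} applies, so the actual vote is $0$ with probability at least $1-C/T$.

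Hence $x_{\bar s}\le t$ outside an event of probability $CL/T$. This is decided before any long session of the generation begins. When it holds, each long session has $b\le x_{\bar s}+\varepsilon_{\bar s}\le t+1/L$, and Lemma \ref{lem:patient} applies by (a) and (b). The exceptional event contributes at most $CL$. Short sessions satisfy (\ref{session}) trivially, so the claim is proved.

To bound $R_T$, put $\eta=|t-\theta^*|$ and observe that
\[
\ell_{\theta^*}(k)\le2\ell_t(k)+2\eta\,\one\{|\theta(k)-\theta^*|\le2\eta\}.
\]
The last term has conditional mean at most $8\eta^2/\kappa$, so by (\ref{shift}) it contributes at most $CL^6$ per generation. There are at most $CL^3$ sessions and at most $CL^3(m+L^7)$ idle rounds. Summing (\ref{session}) gives $R_T\le CL^3(m+L^7)$.

To bound $D_T$, use (\ref{target}) to write
\[
\sum_k(M(k)-Q^*)=\sum_{k\text{ idle}}(M(k)-Q^*)+\sum_{g\text{ active}}\Big[\sum_{k\in g}(M(k)-Q_g)-d_g\Big]+\sum_{g\text{ active}}(d_g-d_{g-3}),
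\]
where $k\in g$ ranges over the rounds of generation $g$. The first term is bounded by the number of idle rounds. In the second, a session contributes at most $2L^6+L^7+\rho$ in modulus, from rounding, the tail and failure respectively. The third telescopes to the sum of $d_g$ over active $g$ with $g+3$ inactive; note that $g+3\le G$, as $N_G=1$. For such $g$ we have $N_g<8(m+L^7)$, so $|d_g|\le7T_g\le CL^2(m+L^7)$. Therefore $D_T\le CL^3(m+L^7)$, and Theorem \ref{thm:main} follows.

\subsection{Proof of Theorem \ref{thm:vary}}
We show that small misallocation forces the agent's discounted compliance count to have small variance. We then show that this is impossible for all discount sequences at once. Constants now depend only on $Q^*$.

Put $w_k=\prod_{i<k}\delta_i$. A threshold strategy is described by its conditional compliance probabilities $p_k=Q^*+u_k$. For the linear agent with $\theta^*=t$, direct integration shows that $R_T=\frac12\E\sum_ku_k^2$. Up to a term that does not depend on the strategy, her discounted cost is
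\begin{equation}\label{J}
J_t(p)=\E\sum_kw_k\big[tu_k+\tfrac12u_k^2+b(k)(1-p_k)\big].
\end{equation}
Let $R$ be the larger of $1$ and the supremum of $R_T$ over the agents in the theorem. Let $X=\sum_kw_k(M(k)-Q^*)$ and $I=[Q^*/2,3Q^*/4]$.

\emph{Step 1.} Fix $w$ and let $v(t)=\min_pJ_t(p)$. This function is concave. For $t\in I$, the mean of $X$ under the optimal $p$ is a supergradient, and $|\E X|\le\sqrt{2RT}$.

Let $a_k$ be the difference between the conditional means of $X$ after $M(k)=1$ and after $M(k)=0$, under optimal continuation. Then
\[
X-\E X=\sum_ka_k(M(k)-p_k),\qquad\Var X=\E\sum_ka_k^2p_k(1-p_k).
\]
For $|\Delta|\le1/T$ consider the strategy $p_k'=p_k-\Delta a_kp_k(1-p_k)$, which is valid because $|a_k|\le T$. It changes the mean of $X$ by $-\Delta\Var X+O(\Delta^2)$ as $\Delta\to0$.

Wherever $p'_k\ne p_k$, the value $p_k$ is an interior minimiser of the quadratic one-step problem. The excess cost of that step is then $w_k(p'_k-p_k)^2/2$. Summing these excess costs along $p'$ gives $J_t(p')\le v(t)+\frac18\Delta^2\Var X+O(|\Delta|^3)$. Consequently
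\[
v(t+\Delta)\le J_{t+\Delta}(p')\le v(t)+\Delta\E X-\tfrac78\Delta^2\Var X+O(|\Delta|^3).
\]
So $\Var X\le-v''(t)$ for almost every $t\in I$. The integral of $-v''$ is at most the total fall in slope, and hence
\begin{equation}\label{smallvar}
\int_I\Var X\,dt\le2\sqrt{2RT}.
\end{equation}

\emph{Step 2.} Fix $t\in I$. Let $K=\lceil C_2R\rceil$ for a large constant $C_2$, and let $\nu=\lfloor T/K\rfloor$. We may assume that $\nu$ exceeds a large constant, since otherwise $R\ge cT$. Divide the first $K\nu$ rounds into $K$ blocks of length $\nu$. Draw $\sigma$ uniformly from $\{0,1\}^K$. Set $\delta_k=1-\sigma_j/K$ in the last round of block $j$, and $\delta_k=1$ elsewhere. Then $\prod_k\delta_k\ge1/4$, and $w$ has a constant value $\omega_j\ge1/4$ on block $j$.

Let $H_j$ denote the actions up to the end of block $j$, and let $Z_j$ be the sum of $M(k)-Q^*$ over that block. By (\ref{bellman}), the strategy after block $j$ depends on $\sigma$ only through $\sigma_{>j}$. Thus, up to a function of $(H_{j-1},\sigma)$,
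\[
\E[X\,|\,H_j,\sigma]=\omega_j\big[Z_j+(1-\sigma_j/K)Y_j\big],
\]
where $Y_j$ is a function of $(H_j,\sigma_{>j})$.

Call $\chi_j=(H_{j-1},\sigma_{>j})$ the \emph{context} of block $j$. Given $(H_{j-1},\sigma)$, the law of block $j$ depends only on $\chi_j$ and $s=\sigma_j$; denote it by $P_s$. Let $\gamma_s(\chi_j)$ be the variance of $Z_j+(1-s/K)Y_j$ under $P_s$. Orthogonality of martingale increments gives
\begin{equation}\label{mart}
\E\Var(X\,|\,\sigma)\ge\frac1{16}\sum_j\E\,\gamma_{\sigma_j}(\chi_j).
\end{equation}

Let $B$ be the i.i.d.\ Bernoulli$(Q^*)$ law on a block. Call a context \emph{good} if, for both values of $s$, we have $\P(\sigma_j=s\,|\,\chi_j)\ge1/4$ and $P_s$ is within $1/16$ of $B$ in total variation.

For each $\sigma$, the relative entropy of the action sequence $M$ with respect to i.i.d.\ Bernoulli$(Q^*)$ is at most $\E\sum_ku_k^2/(Q^*(1-Q^*))\le CR$. The mutual information $\mathcal I(\sigma;M)$ is then also at most $CR$. The chain rules and the independence of the $\sigma_j$ give
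\[
\sum_j\E\,\mathrm{KL}(P_{\sigma_j}\|B)\le CR,\qquad\sum_j\mathcal I(\sigma_j;\chi_j)\le\sum_j\mathcal I(\sigma_j;M\,|\,\sigma_{>j})\le CR.
\]
By Pinsker's inequality, a context that is not good contributes at least an absolute constant to the integrand of one of the two left-hand sums. For large $C_2$, the expected number of good contexts is therefore at least $K/2$.

Fix a good context and let $\gamma=\max\{\gamma_0,\gamma_1\}$. Apply Chebyshev's inequality under $P_0$ and $P_1$, and pass to $B$. With $B$-probability at least $3/4$, both $Z_j+Y_j$ and $Z_j+(1-1/K)Y_j$ lie within $4\sqrt\gamma$ of fixed numbers. Eliminating $Y_j$ confines $Z_j$ to a fixed interval of length $16K\sqrt\gamma$. Under $B$, each value of $Z_j$ has probability at most $C/\sqrt\nu$. Hence $\gamma\ge c\nu/K^2$, and (\ref{mart}) yields $\E\Var(X\,|\,\sigma)\ge cT/K^2$.

This holds for every $t\in I$. Averaging (\ref{smallvar}) over $\sigma$ gives $T/K^2\le C\sqrt{RT}$, that is, $R^5\ge cT$. This proves Theorem \ref{thm:vary}.

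\section{Conclusions}

For regular i.i.d.\ costs, a refundable bond can regulate a strategic agent with polylogarithmic regret, without knowledge of her cost distribution or her constant discount factor. Ledger delay adds a term linear in $m$, up to logarithms. When patience may vary with time, polynomial misallocation is unavoidable for deterministic rules.

The upper bound is asymptotic. Its exponents and constants are far too large to serve as a practical tuning, and we report no simulations. It also assumes an agent who optimises exactly and cannot change identity. The best power of $\log T$ remains open, as does the question of whether $T^{1/5}$ is attainable for varying discount factors. A further problem is to let strategic agents trade compliance with one another, which is the role of the global signal in \cite{FZKS}.

\appendix

\subsection{Proof of Lemma \ref{lem:steer}}
Number the rounds of the review $1,\dots,\nu$, and let $\phi_k$ be the projection onto $\mathcal P$ of the $k$th coordinate vector. Then $\Pi z=\sum_kz_k\phi_k$, and $\sum_k\phi_k\phi_k^\top$ is the identity on $\mathcal P$. We first show that
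\begin{equation}\label{lev}
\|\phi_k\|^2=\max_{f\in\mathcal P\setminus\{0\}}f(k)^2/\|f\|^2\le32L^2/\nu.
\end{equation}
Markov's inequality \cite{BE} states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there. So if $\max_{[1,\nu]}|f|=1$, then $|f|\ge1/2$ on a subinterval of length $(\nu-1)/(4L^2)$. This contains at least $\nu/(8L^2)$ integers, which proves (\ref{lev}).

Let $\lambda=1536L^4/(\kappa^4\nu)$. Working in $\mathcal P$, define
\[
A_k=\lambda\,\mathrm{Id}+\sum_{i\ge k}\phi_i\phi_i^\top,\quad e_k=\sum_{i<k}z_i\phi_i-y,\quad U_k=e_k^\top A_k^{-1}e_k,\quad u_k=-\phi_k^\top A_k^{-1}e_k.
\]
The strategy uses the threshold at which $F$ equals $Q+u_k$. If ever $|u_k|>\kappa^2/2$, it stops and uses threshold $t$ from then on. Before stopping, the threshold is within $|u_k|/\kappa$ of $t$, so the conditional mean of $\ell_t(k)$ is at most $u_k^2/\kappa$. After stopping the loss is zero.

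Before stopping, write $z_k=u_k+\xi_k$, where $\xi_k$ is a conditionally centred Bernoulli variable. From $A_{k+1}A_k^{-1}e_k=e_k+u_k\phi_k$ we obtain
\begin{equation}\label{pot}
U_{k+1}=U_k-u_k^2-2u_k\xi_k+\alpha_k\xi_k^2,\qquad\alpha_k=\phi_k^\top A_{k+1}^{-1}\phi_k.
\end{equation}
We bound the last term by the determinant argument used in least squares \cite{LW}. By (\ref{lev}), $\alpha_k\le1$, and $1+\alpha_k=\det A_k/\det A_{k+1}$. Hence
\[
\sum_k\alpha_k\le2\sum_k\ln(1+\alpha_k)=2L\ln(1+1/\lambda)\le2L^2.
\]
By Hoeffding's lemma, the stopped process $\exp\sum_{i\le k}(-2u_i\xi_i-u_i^2/2)$ is a supermartingale. With probability at least $1-e^{-L^2}$ it never exceeds $e^{L^2}$. On this event, (\ref{pot}) and $U_1\le9L^2$ give
\[
U_k+\tfrac12\sum_{i<k}u_i^2\le12L^2
\]
whenever the strategy has not stopped before round $k$. But then $u_k^2\le U_k\|\phi_k\|^2/\lambda\le\kappa^4/4$, so it never stops. Thus $\|\Pi z-y\|^2=\lambda U_{\nu+1}\le12\lambda L^2$ and $\sum_ku_k^2\le24L^2$ on this event. Its complement adds at most $\nu e^{-L^2}\le1$ to the mean of the stopped sum of $u_k^2$. Both claims follow.

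\subsection{Proof of Theorem \ref{thm:int}}
We use the notation of (\ref{J}), with $\kappa=\min\{Q^*/2,1-Q^*\}$. Let $R$ be the larger of $1$ and the supremum of $R_T$ over linear agents with constant discount factor.

We first bound the gains using a myopic agent. Put $e_k=b(k)-\theta^*$. Then $u_k=\med\{-Q^*,1-Q^*,e_k\}$, so $\kappa|e_k|\le|u_k|\le|e_k|$ and $p_k(1-p_k)\ge\kappa^2/4-e_k^2$. For $\bar\beta\le\kappa/2$, clipping occurs only if $|e_k|\ge\kappa/2$, and it lowers $e_{k+1}^2$ by at most $3\beta_k$. Therefore
\[
\E e_{k+1}^2\ge(1-C_0\beta_k)\E e_k^2+c_0\beta_k^2
\]
for constants $c_0,C_0>0$. If also $\bar\beta\le1/C_0$, induction gives $\E e_{k+1}^2\ge\frac12c_0\min\{\beta_k/C_0,k\beta_k^2\}$. Summing, and using the monotonicity of the gains, we get $R\ge c\min\{k\beta_k,(k\beta_k)^2\}$ for $2\le k\le T$. Hence
\begin{equation}\label{gain}
\beta_k\le CR/k.
\end{equation}

Now let $\eta>0$ be small, and suppose that $R^4\le\eta^4T/2$. The constants below do not depend on $\eta$. Put $k_0=\lceil R^3/\eta^2\rceil$, $\tau=k_0/\eta$ and $\delta=1-1/\tau$, so that $R\tau\le\eta T$. Consider any linear agent with this discount factor.

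Split $M(k)-Q^*$ into $u_k$ and a martingale difference. By (\ref{gain}) and the Cauchy--Schwarz and Doob inequalities,
\[
\E\max_{l\le T}\Big|\sum_{k=k_0}^l\beta_k(M(k)-Q^*)\Big|\le C\sqrt{R^3/k_0}\le C\eta.
\]
A rise of the clipped bond is at most the unclipped rise since its last visit to $0$, or since the starting round if there was none. The same holds for falls and visits to $1$. So $\E|b(k)-b(l)|\le C\eta$ for all $k,l\ge k_0$.

The action in round $l$ changes each later bond by at most $\beta_l$ when later actions are held fixed. By (\ref{bellman}), the agent's threshold is then within $\beta_l\tau$ of $b(l)$, and so $\kappa|b(l)-\theta^*|\le|u_l|+\beta_l\tau$. Some $l\ge T/2$ has $\E u_l^2\le4R/T$, and for this $l$ we have $\beta_l\tau\le C\eta$. It follows that $\E|b(k)-\theta^*|\le C\eta$ for every $k\ge k_0$.

Let $p^{t'}$ be the optimal strategy when $\theta^*=t'$. Under it, $\E\sum_kw_k|u_k|\le\sqrt{2R\tau}\le C\eta\tau$. Since $k_0=\eta\tau$, (\ref{J}) gives, for all $t,t'\in[Q^*/2,3Q^*/4]$,
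\[
J_t(p^{t'})=t'(1-Q^*)\sum_kw_k+O(\eta\tau),\qquad\sum_kw_k\ge\tau/2.
\]
For small enough $\eta$, the agent with $t=3Q^*/4$ would strictly prefer the strategy of the agent with $t'=Q^*/2$ to her own. This contradicts optimality. Hence $R^4>\eta^4T/2$, which proves Theorem \ref{thm:int}.

\end{document}
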